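# Independent component analysis in Wasserstein space with a dimension-free number of points per cloud

Claude

*Autonomous unpublished manuscript*

**Abstract** Spectral methods for independent component analysis (ICA) in Wasserstein space are applied to point-clouds sampled from unknown measures. Existing guarantees require accurate Wasserstein distances, which in general takes a number $m$ of points per cloud that is exponential in the ambient dimension $n$. We show that accurate distances are not needed. Consider a regular finite-dimensional family of measures with positive densities on a convex body, in the limit of many clouds followed by small bandwidth. A graph Laplacian built from the empirical distances then yields the latent eigenvalues with error $O(1/m)$ and the eigenfunctions with error $O(m^{-1/2})$. The constants depend on regularity bounds and spectral gaps, but not on $n$. If the Wasserstein metric tensor splits along independent sources, these eigenfunctions include the sources, up to monotone transformations. The cost of the dimension falls on the number of clouds. For regular families with bounded support and Lipschitz velocity fields, accuracy $\varepsilon$ requires, in the worst case, order $\varepsilon^{-2}$ points per cloud and $\varepsilon^{-\Theta(n)}$ points in total, and an estimator based on exhaustive search attains both.

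## 1 Introduction

Independent component analysis (ICA) aims to recover independent sources from mixed observations [5]. For Euclidean data, Singer [19] showed that the sources can be read off from the eigenvectors of a graph Laplacian. Li, Moosmüller and Wang [13] carried this method over to data whose instances are probability measures, by placing the Wasserstein distance in the kernel. Their recovery theorem applies when the squared Wasserstein distances are uniformly close to the squared Euclidean distances between the sources. A Mahalanobis-type distance for recovering latent geometry is studied in [21].

In applications one only sees a cloud of $m$ points drawn from each measure. The experiments in [13] use $m=30$. In dimension $n\ge5$, a cloud drawn from a density is at Wasserstein distance of order $m^{-1/n}$ from its measure [6], and empirical squared distances can have errors of order $m^{-2/n}$ [15]. Without further assumptions, no estimator of the distance escapes this curse of dimensionality [16]. The existing theory either uses exact measures [11, 22], or takes $m$ large enough to make the distances accurate [3, 17]. The closest result is that of Oliver, Roberts, Schönlieb and Thorpe [17], who prove convergence of graph Dirichlet energies on point-clouds when the length scale of the graph is much larger than $m^{-1/n}$. For gene expression or cytometry data, such a condition is far out of reach.

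We take a different route and never compare empirical distances with true ones. We compare the Laplacian on the space of $m$-point clouds directly with the Laplacian of the latent family.

This gives two results. First, for regular families with positive densities, the eigenvalues are recovered at the rate $1/m$ and the eigenfunctions at the rate $m^{-1/2}$, with constants independent of $n$ (Theorem 1). Under a Poincaré inequality we also find the leading error term. This is a statement about the limit of many clouds followed by small bandwidth, and it does not quantify the number $N$ of clouds. Second, for families with bounded support and Lipschitz velocity fields, we determine how many points any method needs, up to a constant in the exponent (Theorem 3). For a known $d$-dimensional class of velocity fields, $N=d\,m^{O(1)}$ clouds suffice.

Several ingredients are known. Wasserstein scores, and the differentiation formula (9) that underlies the Wasserstein–Cramér–Rao inequality, come from [14]; see also [1, 7]. Our trial functions are modeled on Le Cam's one-step estimator [20, Section 5.7], and our projection argument on Céa's lemma for finite elements. The large-$N$ limit at fixed $m$ follows the variational approach of [9]. The idea of learning a mixture from many small groups of samples appears in [12] for discrete distributions.

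Section 2 fixes notation. Section 3 contains the set-up and the main results. Section 4 gives examples, including those that prove the lower bounds. Three technical propositions are proved in the Appendix.

## 2 Preliminaries

### 2.1 ICA via the graph Laplacian

Given $N'$ objects with pairwise distances $d_{ii'}$ and a bandwidth $h>0$, set

$$K_{ii'}=e^{-d_{ii'}^2/2h},\qquad q_i=\sum_{i'}K_{ii'},\qquad W_{ii'}=\frac{K_{ii'}}{\sqrt{q_iq_{i'}}},\qquad L=\frac2h(D-W),\tag{1}$$

where $D$ is the degree matrix of $W$. These are the weights of Coifman and Lafon [4] with exponent $1/2$. For Euclidean data with a regular density $p$, the matrix $L$ approximates the Fokker–Planck operator $-p^{-1}\operatorname{div}(p\nabla\,\cdot)$. If $p$ is a product, this operator separates, and some of its eigenfunctions are monotone functions of a single source. This is the principle behind [19].

Vectors on the vertices carry the inner product $\langle v,w\rangle=\frac1{N'}\sum_iv_iw_i$.

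### 2.2 Optimal transport and point-clouds

Let $(\mathcal P_2(\mathbb R^n),W_2)$ be the Wasserstein space [2]. A point-cloud is a measure $\hat\beta=\frac1m\sum_i\delta_{x_i}$, where $x\in(\mathbb R^n)^m$. With $|x|_m^2=\frac1m\sum_i|x_i|^2$, the distance between two clouds is

$$W_2(x,y)=\min_\sigma|x-\sigma y|_m,\tag{2}$$

where $\sigma$ runs over the permutations of the $m$ points.

A function of clouds is a symmetric function $F(x)$. Its gradient with respect to $|\cdot|_m$ is $\mathsf DF=(m\nabla_{x_i}F)_{i\le m}$. For example, $\mathsf D\int\varphi\,d\hat\beta=(\nabla\varphi(x_i))_i$.

A measure $\mu$ satisfies the *Poincaré inequality with constant $\Lambda$* if $\operatorname{Var}_\mu\varphi\le\Lambda\int|\nabla\varphi|^2d\mu$ for all $\varphi\in C^1\cap L^2(\mu)$. By subadditivity of the variance over independent variables, this implies

$$\operatorname{Var}_{\mu^{\otimes m}}F\le\frac\Lambda m\int|\mathsf DF|_m^2\,d\mu^{\otimes m}.\tag{3}$$

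## 3 ICA of point-clouds in Wasserstein space

Let $\Omega\subset\mathbb R^k$ be compact and convex with nonempty interior, and let the source vector $S=(S_1,\dots,S_k)$ have density $p$ on $\Omega$. Each $\omega\in\Omega$ determines a measure $\mu_\omega\in\mathcal P_2(\mathbb R^n)$. In the notation of [13], $\mu_\omega=A_\#\mathcal E(\omega)$ with $A$ orthogonal. We draw independent copies $\omega_1,\dots,\omega_N$ of $S$ and observe independent points from each $\mu_{\omega_i}$. Both $p$ and the family are unknown.

We write $\partial$ for derivatives in $\omega$ and $\nabla$ for derivatives in $z\in\mathbb R^n$.

**Assumption 1** (Regular family) There are $\Lambda\ge1$, a Borel function $H\ge1$ on $\mathbb R^n$, and a $C^2$ map $(\omega,z)\mapsto\psi_\omega(z)\in\mathbb R^k$ with the following properties. We call $\varphi\in C^1(\mathbb R^n)$ *admissible* if $|\varphi|,|\nabla\varphi|\le H$.

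1. The density $p$ is $\Lambda$-Lipschitz, and $1/\Lambda\le p\le\Lambda$.
2. Each of $|\psi|,|\partial\psi|,|\partial^2\psi|,|\nabla\psi|,|\partial\nabla\psi|$ is at most $H$, and $\|H\|_{L^{2k+6}(\mu_\omega)}\le\Lambda$ for all $\omega$.
3. We have $\int\psi_\omega\,d\mu_\omega=0$. For admissible $\varphi$, the map $\omega\mapsto\int\varphi\,d\mu_\omega$ is $C^1$, with
$$\partial_a\int\varphi\,d\mu_\omega=\int\nabla\varphi\cdot\nabla\psi^a_\omega\,d\mu_\omega.\tag{4}$$
4. The matrix $g_{ab}(\omega)=\int\nabla\psi_\omega^a\cdot\nabla\psi_\omega^b\,d\mu_\omega$ satisfies $g\succeq I/\Lambda$. For all $\omega,\kappa\in\Omega$ there is an admissible *separating function* $\varphi$ with $\int\varphi\,d(\mu_\omega-\mu_\kappa)\ge|\omega-\kappa|/\Lambda$.

Equation (4) is the continuity equation with velocity field $\nabla\psi^a_\omega$. The $\psi^a$ are the Wasserstein scores of [14], and $g$ is the metric tensor induced by $W_2$ [2, Section 8.4]. The assumption is invariant under orthogonal mixing and does not require closeness to an isometry. Section 4 gives families for which $\Lambda$ is independent of $n$. Unless stated otherwise, **constants $C,c>0$ depend only on $\Omega$ and $\Lambda$.**

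The *latent Laplacian* is $\mathcal L=-p^{-1}\operatorname{div}(p\,g^{-1}\partial\,\cdot)$ on $L^2(p)$, with Neumann conditions. Thus $1+\mathcal L$ has the form

$$Q(f,f')=\int_\Omega\big(ff'+\partial f^Tg^{-1}\partial f'\big)\,p\,d\omega,\qquad f,f'\in H^1(\Omega).$$

Let $0=\lambda_1<\lambda_2\le\cdots$ be the eigenvalues of $\mathcal L$, with orthonormal eigenfunctions $f_j$. Put

$$r_j=(1+\lambda_j)^{-1},\qquad\gamma_j=\min\{|r_l-r_j|:r_l\ne r_j\}.$$

For $f\in H^1(\Omega)$ and a cloud $\hat\beta$ drawn from $\mu_\omega$, define

$$e_f(\omega,\hat\beta)=\partial f(\omega)^Tg(\omega)^{-1}\int\psi_\omega\,d\hat\beta.\tag{5}$$

Given $\omega$, this is an average of $m$ independent centered variables.

### 3.1 Recovery from the empirical distances

We consider two matrices. Both are computed from the distances (2) between $m$-point clouds.

- The *plain matrix* is $B=(I+L)^{-1}$, where $L$ is built from one cloud per $\omega_i$. It has the same eigenvectors as $L$.
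- For the *split matrix*, draw $2m$ points from each $\mu_{\omega_i}$ and divide them into two clouds. Build $L$ on these $2N$ vertices, let $J$ be the permutation matrix that exchanges the two clouds of each pair, and set $B=(I+L)^{-1/2}J(I+L)^{-1/2}$.

Let $b_1\ge b_2\ge\cdots$ be the eigenvalues of $B$, with orthonormal eigenvectors $v_l$. Let $\mathbf f_j$ and $\mathbf e_j$ be the vectors of values of $f_j$ and $e_{f_j}$ at the vertices. We abbreviate $\operatorname{Lim}=\limsup_{h\to0}\limsup_{N\to\infty}$.

**Assumption 2** The measures $\mu_\omega$ are supported on a common convex body $U\subset\mathbb R^n$, and their densities $\rho_\omega(z)$ are positive and continuous on $\Omega\times U$.

This assumption is only used to take the limit, and it does not affect any constant.

**Theorem 1** *Let Assumptions 1 and 2 hold, and fix $m\ge2$ and $j\ge1$. There is a constant $C_j$, depending only on $\Omega$, $\Lambda$ and $\gamma_j$, such that the following hold almost surely.*

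*(a) For the split matrix,*

$$\operatorname{Lim}|b_j-r_j|\le\frac Cm,\qquad\operatorname{Lim}\operatorname{dist}\big(\mathbf f_j,\operatorname{span}\{v_l:\lambda_l=\lambda_j\}\big)\le\frac{C_j}{\sqrt m}.\tag{6}$$

*(b) If every $\mu_\omega$ satisfies the Poincaré inequality with constant $\Lambda$, then (6) also holds for the plain matrix. If moreover $\lambda_j$ is simple, the plain matrix satisfies*

$$\operatorname{Lim}\ \min_\pm\|\pm v_j-\mathbf f_j-\mathbf e_j\|\le\frac{C_j}m.\tag{7}$$

We deduce this from a comparison of operators that does not need Assumption 2. Let $x$ consist of $m$ independent points from $\mu_S$. Let $L^2$ be the space of square-integrable functions of $(S,x)$, and let $T=\mathbb E[\,\cdot\mid S]$.

Let $\mathbb H$ be the Hilbert space of pairs $(F,V)$ of functions of $(S,x)$, with values in $\mathbb R\times(\mathbb R^n)^m$ and squared norm $\mathbb E[F^2+|V|_m^2]$. Let $\mathcal G\subset\mathbb H$ be the closure of the set of pairs $(F,\mathsf DF)$ with $F=F(x)$ symmetric and in $C_c^1$. Write $P$ for the orthogonal projection onto $\mathcal G$, and $\iota u=(u,0)$. On $L^2$ we define

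$$R=(1+\mathcal L)^{-1}T,\qquad R_m=\iota^*P\iota.$$

The operator $R_m$ is the resolvent of the Dirichlet energy $\mathbb E|\mathsf DF|_m^2$ on clouds, and $0\le R_m\le1$.

**Theorem 2** *Under Assumption 1,*

$$\|R_mT-R\|\le\frac C{\sqrt m},\qquad0\le R-TR_mT\le\frac Cm.\tag{8}$$

*If every $\mu_\omega$ also satisfies the Poincaré inequality with constant $\Lambda$, then $\|(1-T)R_m^{1/2}\|^2\le\Lambda/m$, and*

$$\|R_mu-f-e_f\|\le\frac Cm\|u\|\qquad\text{for }u\in L^2(p),\ f=Ru.$$

*Proof* We first embed the latent Sobolev space in $\mathbb H$. For $f\in H^1(\Omega)$, put

$$v_f(\omega,z)=\sum_{a,b}\partial_af(\omega)\,(g^{-1})_{ab}(\omega)\,\nabla\psi^b_\omega(z),\qquad\hat f=\big(f(S),(v_f(S,x_i))_{i\le m}\big).$$

By the definition of $g$, we have $\|\hat f\|^2=Q(f,f)$.

If $F(x)$ is $C^1$ and bounded with bounded gradient, then $TF$ is Lipschitz on $\Omega$, and

$$\partial_aTF(\omega)=\int\frac1m\sum_i(\mathsf DF)_i\cdot\nabla\psi^a_\omega(x_i)\,d\mu_\omega^{\otimes m}\quad\text{a.e.}\tag{9}$$

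For products of $C_c^1$ functions of the individual points, this is (4) and the product rule. It extends to $C_c^1$ by $C^1$ approximation, and then to general $F$ by a cutoff.

Now let $u\in L^2(p)$ and $f=Ru$. For symmetric $F\in C^1_c$, formula (9) gives

$$\langle(F,\mathsf DF),\hat f\rangle=Q(TF,f)=\langle TF,u\rangle=\langle(F,\mathsf DF),\iota u\rangle.$$

Therefore

$$P\hat f=P\iota u.\tag{10}$$

In particular, $R_mu$ is the first component of $P\hat f$, and $\langle u,R_mu\rangle=\|P\hat f\|^2$. Since $\langle u,Ru\rangle=\|\hat f\|^2$, we obtain

$$\|R_mu-f\|\le\operatorname{dist}(\hat f,\mathcal G),\qquad\langle u,(R-R_m)u\rangle=\operatorname{dist}(\hat f,\mathcal G)^2.\tag{11}$$

Proposition 1 in the Appendix shows that $g$ is $C$-Lipschitz and that $\operatorname{dist}(\hat f,\mathcal G)\le Cm^{-1/2}\|f\|_{H^2}$. On a bounded convex domain, the Neumann problem with symmetric, Lipschitz, uniformly elliptic coefficients has $H^2$ regularity. The constant depends only on the domain and on the Lipschitz and ellipticity bounds [10, Sections 3.1.3 and 3.2.1]. Hence $\|f\|_{H^2}\le C\|u\|$, and (8) follows.

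Under the Poincaré inequality, apply (3) to $F-e_f$ conditionally on $S$. The function $e_f$ has conditional mean zero and gradient $(v_f(S,x_i))_i$. Passing to the closure, we get

$$\|(1-T)F-e_f\|^2\le\frac\Lambda m\|(F,V)-\hat f\|^2\qquad\text{for }(F,V)\in\mathcal G,\ f\in H^1(\Omega).$$

Taking $f=0$ gives $\|(1-T)R_m^{1/2}\|^2=\|(1-T)\iota^*P\|^2\le\Lambda/m$. Taking $f=Ru$ and $(F,V)=P\hat f$ gives $\|(1-T)R_mu-e_f\|\le C\|u\|/m$. Finally, $\|TR_mu-f\|\le C\|u\|/m$ by (8). $\square$

*Proof of Theorem 1* Put $\mathcal B=R_m^{1/2}TR_m^{1/2}$ in case (a), and $\mathcal B=R_m$ in case (b). Both are compact by Proposition 2. The first has the same nonzero eigenvalues as $TR_mT$. In case (b), the second differs from the first by at most $\Lambda/m$ in norm. By (8) and Weyl's inequality, the $l$-th eigenvalue of $\mathcal B$ is within $C/m$ of $r_l$, for every $l$.

By (8), $\|(R_m-r_j)f_j\|\le Cm^{-1/2}$. The spectral theorem gives $\|(R_m^{1/2}-\sqrt{r_j})f_j\|\le C(r_jm)^{-1/2}$. Since $Tf_j=f_j$ and $r_j\ge\gamma_j$, in both cases

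$$\|\mathcal Bf_j-r_jf_j\|\le C_jm^{-1/2}.$$

To transfer these bounds to $B$, replace $(I+L)^{-1/2}$ by the rank-$\ell$ matrix of Proposition 2, which is formed from eigenfunctions $\Phi_l$ of $R_m$. The eigenvalues and the residual then depend continuously on finitely many inner products. By the strong law of large numbers, $\|\mathbf f_j\|\to1$ and

$$\langle\boldsymbol\Phi_l,\boldsymbol\Phi_{l'}\rangle\to\delta_{ll'},\qquad\langle\boldsymbol\Phi_l,J\boldsymbol\Phi_{l'}\rangle\to\langle\Phi_l,T\Phi_{l'}\rangle,\qquad\langle\boldsymbol\Phi_l,\mathbf f_j\rangle\to\langle\Phi_l,f_j\rangle.$$

The middle limit uses that the two clouds of a pair are independent given their source. Letting $\ell\to\infty$ yields

$$\operatorname{Lim}|b_l-r_l|\le C/m\quad\text{for all }l,\qquad\operatorname{Lim}\|B\mathbf f_j-r_j\mathbf f_j\|\le C_jm^{-1/2}.$$

We may assume $C/m<\gamma_j/2$, since otherwise the eigenvector bounds hold after enlarging $C_j$. The $b_l$ are ordered, so all those with $r_l\neq r_j$ are eventually at distance at least $\gamma_j/2$ from $r_j$. Expanding $\mathbf f_j$ in the basis $(v_l)$ proves (6).

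For (7), write $R_m\Phi_j=s_j\Phi_j$. Here $s_j=r_j+O(1/m)$ is simple, and implied constants may depend on $\gamma_j$. Theorem 2 gives $\|R_m(1-T)\|=\|(1-T)R_m\|=O(m^{-1/2})$. Hence $\|(1-T)\Phi_j\|=O(m^{-1/2})$, and

$$s_j\Phi_j=R_mT\Phi_j+R_m(1-T)^2\Phi_j=R_mT\Phi_j+O(1/m).\tag{12}$$

Applying $T$ and using (8), we find $(R-r_j)T\Phi_j=O(1/m)$. As $\|T\Phi_j\|=1-O(1/m)$, it follows that $T\Phi_j=\pm f_j+O(1/m)$. Substituting in (12) and using the last part of Theorem 2,

$$\pm\Phi_j=R_mf_j/r_j+O(1/m)=f_j+e_{f_j}+O(1/m).$$

Proposition 2 gives $\operatorname{Lim}\min_\pm\|v_j\pm\boldsymbol\Phi_j\|=0$, and the law of large numbers gives (7). $\square$

**Remark 1** (Measures without densities) Assumption 2 can be removed from part (a) by a small modification of the data. Let $\Theta$ be a smooth 1-Lipschitz map of $\mathbb R^n$ into the ball of radius 2 that fixes the unit ball pointwise, and let $\eta\in(0,1)$. Treat the observed points independently. With probability $1-\eta$, replace $z$ by $\eta^{-1}\Theta(\eta z)+\eta\xi$, where $\xi$ has a continuous density supported in the unit ball. Otherwise, replace $z$ by a uniform point in the ball of radius $3/\eta$. The new points satisfy Assumption 2.

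Define $\mathcal G$ with the new points. In $\hat f$, multiply $v_f(S,x_i)$ by the Jacobian of the replacement map, which is zero in the second case. Then (9) and the chain rule again give (10). The Jacobians have norm at most one, so $TR_mT\le R$ still holds. As $\eta\to0$, each fixed $\hat f$, and each pair $(F,\mathsf DF)$ with $F\in C_c^1$, converges to its original version in mean square. So the other two bounds in (8) hold in the limit on each finite-dimensional subspace of $L^2(p)$. The proof of (a) needs nothing more. Thus (a) holds under Assumption 1 alone, with $\limsup_{\eta\to0}$ in front of $\operatorname{Lim}$.

**Remark 2** (The normalization) The random walk used in [13, 19] has stationary weights proportional to $q_i$. By the proof of Proposition 2, the limiting weight of the clouds with source in a set $O$ is proportional to

$$\int_O\int_\Omega\langle\rho_\omega,\rho_\kappa\rangle_{L^2}^m\,p(\kappa)p(\omega)\,d\kappa\,d\omega.$$

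By the Cauchy–Schwarz inequality, this concentrates near the maximizers of $\|\rho_\omega\|_{L^2}$ as $m\to\infty$. This is why we use the weights (1).

**Corollary 1** (Recovery of independent components) *Let Assumptions 1 and 2 hold. Suppose that $\Omega$ is a box, the sources are independent, and $g=\operatorname{diag}(g_1(\omega_1),\dots,g_k(\omega_k))$, where $\omega_a$ is the $a$-th coordinate of $\omega$. Then for each $a$ there is a strictly monotone function $u_a$ such that $u_a(S_a)$ is a unit eigenfunction $f_j$ of $\mathcal L$. If its eigenvalue is simple, the split matrix satisfies $\operatorname{Lim}\min_\pm\|v_j\pm\mathbf f_j\|\le C_jm^{-1/2}$ almost surely.*

*Proof* The operator $\mathcal L$ is the sum of the one-dimensional operators $u\mapsto-p_a^{-1}(p_au'/g_a)'$. Let $u_a$ be the first nonconstant eigenfunction of the $a$-th one. By Sturm's theorem, it has exactly one zero and changes sign there. The function $p_au_a'/g_a$ vanishes at both endpoints and has derivative $-\lambda_j p_au_a$, so it has no zero in between. Hence $u_a$ is strictly monotone, and Theorem 1 applies. $\square$

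If $\omega\mapsto\mu_\omega$ is an isometry, then $g=I$ and the condition on $g$ holds.

### 3.2 The number of clouds

Fix $\Omega$, $\Lambda$ and $j\ge2$. In this subsection, constants may also depend on $j$. Let $\mathcal V$ be a known set of $C^1$ functions on the ball of radius $\Lambda$ in $\mathbb R^n$. Let $\mathsf H(\varepsilon)$ be the logarithm of its $\varepsilon$-covering number in the norm $\sup|\varphi|+\sup|\nabla\varphi|$.

Let $\mathfrak M(\mathcal V)$ be the class of models that satisfy Assumption 1 with $H\equiv\Lambda$, together with the following conditions:

- all $\mu_\omega$ are supported in this ball;
- the functions $\psi_\omega^a$, $\partial_b\psi_\omega^a$ and the separating functions restrict to elements of $\mathcal V$;
- $r_{j-1}-r_j\ge1/\Lambda$ and $r_j-r_{j+1}\ge1/\Lambda$.

Neither Assumption 2 nor a Poincaré inequality is imposed.

An estimator sees $N$ clouds of $2m$ points and returns a function $\hat F$ of such clouds. Its risk is

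$$\mathbb E\Big[1\wedge\min_\pm\|\hat F(\hat\beta)\pm f_j(S)\|_{L^2}\Big],$$

where the norm is taken over a new independent pair $(S,\hat\beta)$. Let $\mathcal R(\mathcal V)$ be the minimax risk over $\mathfrak M(\mathcal V)$.

**Theorem 3** *Let $m\ge2$.*

*(a) If $N\ge m^C(1+\mathsf H(m^{-C}))$, then $\mathcal R(\mathcal V)\le Cm^{-1/2}$.*

*(b) Let $\mathcal V$ consist of all $\varphi$ with $|\varphi|,|\nabla\varphi|,\operatorname{Lip}(\nabla\varphi)\le\Lambda$. Then*

$$\mathcal R(\mathcal V)\le C\big(m^{-1/2}+N^{-c/n}\big).$$

*If $\Omega=[0,\pi]$, $j=2$, $n\ge3$ and $\Lambda$ exceeds an absolute constant, then also*

$$\mathcal R(\mathcal V)\ge c\big(m^{-1/2}+(Nm)^{-4/(n-1)}\big).$$

*Proof* Part (a) is Proposition 3. In (b), a function of $\mathcal V$ is determined up to $\varepsilon$ by rounded values of $(\varphi,\nabla\varphi)$ at $(C/\varepsilon)^n$ points. Hence $\mathsf H(\varepsilon)\le(n+1)(C/\varepsilon)^n\log(C/\varepsilon)$, and (a) applies when $N\ge m^{Cn}$. For smaller $N$, discard points so that $m$ becomes $\lfloor N^{1/(Cn)}\rfloor$. If this number is less than 2, the bound is trivial. The two terms of the lower bound are proved in Examples 4 and 5. $\square$

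**Remark 3** In the setting of the lower bound, risk at most $\varepsilon$ requires $m\ge c\varepsilon^{-2}$ and $Nm\ge(c/\varepsilon)^{(n-1)/4}$. It is achieved with $m=C\varepsilon^{-2}$ and $N=(C/\varepsilon)^{Cn}$. If $\mathcal V$ consists of the admissible functions in a $d$-dimensional linear space, then $\mathsf H(\varepsilon)\le d\log(C/\varepsilon)$, and $N=d\,m^C$ suffices. For shifts and scalings of a template the scores are quadratic polynomials, a space of dimension $O(n^2)$.

## 4 Examples and lower bounds

### 4.1 Isometric case

**Example 1** Let $\mathcal E(\omega)=\mathcal N((\omega,0),c_0I_n)$. This is the family used in [13], here with bounded sources. Before mixing, $\psi_\omega^a(z)=z_a-\omega_a$. Assumption 1 holds with $H=C(1+|(z_1,\dots,z_k)|)$, and the Poincaré constant is $c_0$. Theorem 2 and Remark 1 apply uniformly in $n$. The expression $f+e_f$ is the linearization of $f$ evaluated at the first $k$ coordinates of the sample mean.

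**Example 2** In this example every coordinate moves. Let $n=kd$, and let $b\in C_c^\infty(0,1)$ satisfy $\int b^2=1$. Let $\nu_s$ be the image of the uniform law on $[0,1]$ under $u\mapsto u+sb(u)$. On a sufficiently small cube $\Omega$ around $0$, set

$$\mathcal E(\omega)=\bigotimes_{a=1}^k\nu_{\omega_a/\sqrt d}^{\otimes d}.$$

This is an isometry, and it satisfies Assumption 2. Its Poincaré constants are bounded, since $\mathcal E(\omega)$ is a uniformly Lipschitz image of the uniform law on the cube.

Let $\varphi_s$ be the one-dimensional score, so that $\varphi_s'(u+sb(u))=b(u)$. Then $\psi^a_\omega=d^{-1/2}\sum_i\varphi_{\omega_a/\sqrt d}(z_i)$, where the sum runs over the $a$-th block. The derivatives of $\psi$ listed in Assumption 1 are bounded independently of $d$. Take $H=C(1+|\psi_0|)$. Its moments are bounded, because $|\psi_0-\psi_\omega|\le C$ and $\psi_\omega$ is a normalized sum of bounded independent centered variables. The functions $\pm\psi_0^a$ are separating, since $\int b(u+sb(u))\,b(u)\,du\ge1/2$ for small $s$. So all of Theorem 1 applies, with $\Lambda$ independent of $n$.

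The empirical distances, however, are inaccurate. The densities are at most $2^n$, so a given point has a point of an independent cloud within distance $t$ with probability at most $m(Ct/\sqrt n)^n$. Two independent clouds from the *same* measure therefore satisfy $\mathbb EW_2^2\ge c\,n\,m^{-2/n}$. Unless $m$ is at least exponential in $n$, this exceeds the squared diameter of the whole family for large $n$.

### 4.2 Non-isometric case

**Example 3** For $a\le k$, let $V_a\in C^2(\mathbb R^{n_a})$ be bounded, with bounded gradient and Hessian. Let $\nu^a_s$ be the image of an arbitrary measure in $\mathcal P_2(\mathbb R^{n_a})$ under the time-$s$ flow of $\nabla V_a$. Assume that $g_a(s)=\int|\nabla V_a|^2d\nu_s^a$ is bounded below by a positive constant. The family $\mathcal E(\omega)=\bigotimes_a\nu^a_{\omega_a}$ has scores $V_a-\int V_a\,d\nu^a_{\omega_a}$, separating functions $\pm V_a$, and metric tensor $\operatorname{diag}(g_a(\omega_a))$. Assumption 1 holds, with $\Lambda$ depending only on $k$, $p$ and the stated bounds. The flow lines need not be geodesics.

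### 4.3 Lower bounds

In both examples $S$ is uniform on $[0,\pi]$, and all measures lie in the ball of radius 5. Scores and separating functions are multiplied by a fixed smooth radial cutoff that equals one on this ball. The first coordinate, with either sign, is separating. We use that the risk is at least $\mathbb E[1\wedge|\hat F(\hat\beta)\pm f_2(S)|]$, with the sign that attains the minimum in its definition.

**Example 4** Let $\mu_\omega$ be the law of $(\omega+\xi,0,\dots,0)$, where $\xi$ has density $\cos^2(\pi\xi/2)$ on $[-1,1]$. Then $g=1$ and $f_2=\sqrt2\cos\omega$. The Hellinger distance between $\mu_\omega$ and $\mu_{\omega+\delta}$ is $O(\delta)$. For $\delta=cm^{-1/2}$, the laws of the corresponding clouds are therefore within $1/2$ in total variation. For $\omega\in[\pi/4,\pi/2]$ we have $|f_2(\omega)-f_2(\omega+\delta)|\ge\delta$. So the expected truncated errors at $\omega$ and $\omega+\delta$ add up to at least $\delta/2$. Integrating in $\omega$ gives $\mathcal R(\mathcal V)\ge cm^{-1/2}$.

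**Example 5** Let $M=2m(N+1)$ be the number of points drawn, including those of the new cloud. Put $\varepsilon=M^{-4/(n-1)}/100$ and $r=8\sqrt\varepsilon$. The unit ball of $\mathbb R^{n-1}$ contains an $r$-separated set $Z$ with $|Z|\ge r^{-(n-1)}\ge M^2$.

Let $w(t)=(\cos t,\sin t,0,\dots,0)\in\mathbb R^{n-1}$. Given phases $(\vartheta_y)_{y\in Z}$ and a smooth function $\theta$, let $\mu_\omega$ be uniform on the points

$$\big(\omega,\ y+\sqrt\varepsilon\,w(\vartheta_y+\theta(\omega))\big),\qquad y\in Z.$$

Let $\chi$ be smooth, equal to one on $[0,1/4]$ and to zero on $[1/3,\infty)$. A score is

$$\psi_\omega(z_1,z')=z_1-\omega+\sqrt\varepsilon\,\theta'(\omega)\sum_{y\in Z}w'(\vartheta_y+\theta(\omega))\cdot(z'-y)\,\chi(|z'-y|/r),$$

and $g=1+\varepsilon\theta'^2$.

In model 0, take $\theta=0$, so that $f_2=f^{(0)}=\sqrt2\cos\omega$. In model 1, choose $\theta$ so that

$$\theta'^2=\frac{5+(3+20\varepsilon)\cos\omega}{1+\varepsilon\cos\omega},\qquad\text{that is,}\qquad g=(1+5\varepsilon)\frac{1+4\varepsilon\cos\omega}{1+\varepsilon\cos\omega}.$$

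The function $f=\cos\omega+\varepsilon\cos2\omega$ satisfies the Neumann conditions and $-(f'/g)'=f/(1+5\varepsilon)$. It is monotone, so $f_2=f^{(1)}=\sqrt2(1+\varepsilon^2)^{-1/2}f$. Comparing the two eigenfunctions on $[0,\pi/6]$ gives

$$\mathbb E\big||f^{(0)}(S)|-|f^{(1)}(S)|\big|\ge c\varepsilon.$$

The summands in $\psi$ have disjoint supports, $\sqrt\varepsilon/r=1/8$, and $1\le g\le1.1$. So both models lie in $\mathfrak M(\mathcal V)$ for all phases, once $\Lambda$ exceeds an absolute constant.

Now draw the phases of model 0 independently and uniformly. Use the same sources and the same labels $y$ in both models. If the label $y$ first occurs in a cloud with source $\omega$, give it the phase $\vartheta_y-\theta(\omega)$ in model 1, and keep the phases of unused labels. The phases of model 1 are again independent and uniform, and independent of the sources and labels.

With probability at least $1-M^2/(2|Z|)\ge1/2$, no label occurs twice. This event is independent of the sources, and on it all observed points agree in the two models. The two errors on the new cloud then add up to at least $\big||f^{(0)}(S)|-|f^{(1)}(S)|\big|$, whatever the signs. Hence $\mathcal R(\mathcal V)\ge c\varepsilon\ge c(Nm)^{-4/(n-1)}$.

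## 5 Discussion

For regular families, the spectral information needed for ICA is present in small point-clouds, even when the Wasserstein distances between them are dominated by sampling error. The number of points per cloud need not grow with the dimension, although in the worst case the total number of points must.

Two limitations remain. The limit in Theorem 1 resolves a set of dimension $nm$, so the proof gives no useful bound on $N$ for the graph Laplacian. The estimator in Theorem 3 has explicit sample bounds, but is not computationally efficient. We do not know whether a graph Laplacian built from the empirical distances can reach the rate $m^{-1/2}$ with $m^{O(n)}$ clouds.

## Appendix

**Proposition 1** *Under Assumption 1, $g$ is $C$-Lipschitz. There is a linear map $f\mapsto F$, from $H^2(\Omega)$ to symmetric $C^1$ functions of $x$, such that $(F,\mathsf DF)\in\mathcal G$ and*

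$$\|(F,\mathsf DF)-\hat f\|\le Cm^{-1/2}\|f\|_{H^2}.$$

*Proof* Put $\delta=m^{-1/2}$. Differentiating $\int\psi_\omega\,d\mu_\omega=0$ gives

$$g_{ab}(\omega)=-\int\partial_b\psi^a_\omega\,d\mu_\omega.\tag{13}$$

Since $\partial_b\psi_\omega^a$ is admissible and $|\partial^2\psi|\le H$, it follows from (4) that $g$ is $C$-Lipschitz.

*Step 1: a preliminary estimator.* By (4), the Jacobian of $\omega\mapsto\int\psi_\kappa\,d\mu_\omega$ is $g(\omega)+O(|\omega-\kappa|)$. So there is $\varrho\ge c$ such that

$$(\omega-\omega')\cdot\int\psi_\kappa\,d(\mu_\omega-\mu_{\omega'})\ge\frac{|\omega-\omega'|^2}{2\Lambda}\qquad\text{if }|\omega-\kappa|,|\omega'-\kappa|\le2\varrho.$$

Take an $\eta$-net of $\Omega$ with $\eta\le\varrho$. Let $t$ be the vector that consists of the scores at all net points and a separating function for each pair of net points. Put $\tau(\omega)=\int t\,d\mu_\omega$. Each component of $\tau$ is $C$-Lipschitz.

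If $|\omega-\omega'|\le\varrho$, the last display gives $|\tau(\omega)-\tau(\omega')|\ge|\omega-\omega'|/(2\Lambda)$. If $|\omega-\omega'|>\varrho$, the separating function of the nearest net points gives the lower bound $|\omega-\omega'|/\Lambda-C\eta$. For a small enough constant $\eta$, this is also at least $|\omega-\omega'|/(2\Lambda)$. Thus $t$ has at most $C$ components, and $\tau^{-1}$ is $2\Lambda$-Lipschitz.

Extend $\tau^{-1}$ to a $C$-Lipschitz map on the whole space, project its values onto $\Omega$, and mollify at scale $\delta$. This gives a smooth $C$-Lipschitz map $G$ with values in $\Omega$ and $|G(\tau(\omega))-\omega|\le C\delta$. Set

$$\tilde\omega=G\Big(\int t\,d\hat\beta\Big).$$

*Step 2: a one-step correction.* Extend $f$ to $H^2(\mathbb R^k)$ by a fixed bounded linear operator, and extend $g$ by composing it with the projection onto $\Omega$. Let $f_\delta$ and $g_\delta$ be the mollifications at scale $\delta$. Then

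$$\|f_\delta-f\|_{H^1}\le C\delta\|f\|_{H^2},\qquad|g_\delta-g|\le C\delta,\qquad|\partial g_\delta|\le C,\qquad g_\delta\succeq I/\Lambda.$$

With $\alpha=g_\delta^{-1}\partial f_\delta$, define

$$F=f_\delta(\tilde\omega)+\alpha(\tilde\omega)\cdot\xi(\tilde\omega),\qquad\xi(\kappa)=\int\psi_\kappa\,d\hat\beta.\tag{14}$$

Put $\zeta(\kappa)=g_\delta(\kappa)+\int\partial\psi_\kappa\,d\hat\beta$. The gradient of $f_\delta+\alpha\cdot\xi$ in $\kappa$ is $(\partial\alpha)^T\xi+\zeta^T\alpha$. Hence

$$(\mathsf DF)_i=\sum_a\alpha_a\nabla\psi^a_{\tilde\omega}(x_i)+\sum_b\big((\partial\alpha)^T\xi+\zeta^T\alpha\big)_b\,(\mathsf D\tilde\omega_b)_i,\tag{15}$$

with all coefficients evaluated at $\tilde\omega$. Moreover $|(\mathsf D\tilde\omega_b)_i|\le CH(x_i)$.

*Step 3: estimates.* Condition on $S=\omega$, and put

$$Y=1+\Big(\int H^2d\hat\beta\Big)^{1/2}+\delta^{-1}\Big|\int(t,\psi_\omega,\partial\psi_\omega)\,d(\hat\beta-\mu_\omega)\Big|.$$

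The inequalities of Jensen and Marcinkiewicz–Zygmund give $\mathbb E[Y^{2k+6}\mid S]\le C$. By Step 1, $|\tilde\omega-\omega|\le C\delta Y$. By (13) and the centering of $\psi$, we have $|\xi(\omega)|+|\zeta(\omega)|\le C\delta Y$. Both $\xi$ and $\zeta$ are $CY$-Lipschitz, so

$$|\xi(\tilde\omega)|+|\zeta(\tilde\omega)|\le C\delta Y^2.$$

Let $f^*$ be the Hardy–Littlewood maximal function of $|\partial f|+|\partial^2f|$, so that $\|f^*\|_{L^2}\le C\|f\|_{H^2}$. If $\kappa$ lies between $\omega$ and $\tilde\omega$, the ball of radius $\delta$ around $\kappa$ is contained in the ball of radius $C\delta Y$ around $\omega$. At such $\kappa$,

$$|\partial f_\delta|+|\alpha|+|\partial\alpha|\le CY^kf^*(\omega).$$

Inserting these bounds in (14) and (15), and using $|\partial\nabla\psi|\le H$, we obtain

$$|F-f(\omega)|\le C\delta Y^{k+2}f^*(\omega)+|f_\delta-f|(\omega),$$

$$\big|\mathsf DF-(v_f(\omega,x_i))_i\big|_m\le C\delta Y^{k+3}f^*(\omega)+CY|\partial f_\delta-\partial f|(\omega).$$

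Squaring and integrating proves the estimate. In particular $(F,\mathsf DF)\in\mathbb H$. Multiplying $F$ by smooth cutoffs in $|x|_m$ shows that $(F,\mathsf DF)\in\mathcal G$. $\square$

**Proposition 2** *Let Assumption 2 hold, and fix $m\ge2$. Then $R_m$ is compact. Let $s_1\ge s_2\ge\cdots>0$ be its nonzero eigenvalues, with orthonormal eigenfunctions $\Phi_l$, and let $\boldsymbol\Phi_l$ be the vector of values of $\Phi_l$ at the vertices. For either graph, almost surely, for every $\ell$,*

$$\operatorname{Lim}\Big\|(I+L)^{-1/2}-\sum_{l\le\ell}\sqrt{s_l}\,\langle\boldsymbol\Phi_l,\cdot\rangle\,\boldsymbol\Phi_l\Big\|\le\sqrt{s_{\ell+1}}.$$

*Proof* In this proof, constants may depend on $m$, $n$ and the densities. Equip the convex body $X=U^m$ with the norm $|\cdot|_m$ and its Lebesgue measure. The law of $x$ has a symmetric, positive, continuous density $\rho$ on $X$. On symmetric functions of $x$, the operator $R_m$ is the resolvent of the form $\int|\mathsf DF|_m^2\rho$, whose domain consists of the symmetric functions in $H^1(X)$. It vanishes on the orthogonal complement. By Rellich's theorem it is compact.

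*Step 1: the limit $h\to0$.* Let $\mathsf g_h$ be the centered Gaussian density with covariance $hI$ for this Euclidean structure. Constant factors cancel in $W$, so by (2) we may use the kernel $K_h(x,y)=\max_\sigma\mathsf g_h(x-\sigma y)/m!$. Put

$$q_h(x)=\int K_h(x,y)\rho(y)\,dy,\qquad w_h(x,y)=\frac{K_h(x,y)}{\sqrt{q_h(x)q_h(y)}},$$

$$L_hF(x)=\frac2h\int w_h(x,y)\,(F(x)-F(y))\,\rho(y)\,dy.$$

Let $X^\circ$ be the set of interior points of $X$ with distinct entries. For $x\in X^\circ$, let $V(x)=\{y\in X:|x-y|_m=W_2(x,y)\}$. The permuted copies of $V(x)$ tile $X$. Hence, for symmetric $\varphi$,

$$\int_XK_h(x,y)\varphi(y)\,dy=\int_{V(x)}\mathsf g_h(x-y)\varphi(y)\,dy.$$

For $x$ in a compact subset of $X^\circ$, the set $V(x)$ contains a ball of fixed radius around $x$. So $q_h\to\rho$ locally uniformly on $X^\circ$. Using also $K_h\ge\mathsf g_h/m!$, we see that $q_h$ and the degree $\int w_h\rho\,dy$ lie in $[c,C]$ for small $h$. For symmetric $F$,

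$$\langle F,L_hF\rangle=\frac1h\int_X\int_{V(x)}\mathsf g_h(x-y)(F(x)-F(y))^2\frac{\rho(x)\rho(y)}{\sqrt{q_h(x)q_h(y)}}\,dy\,dx.$$

For smooth $F$, this converges to $\int|\mathsf DF|_m^2\rho$ by dominated convergence.

We now use the following case of [18, Theorem 1.2]. Let $O$ be a bounded Lipschitz domain of dimension at least two, and let $h\to0$ along a sequence. Suppose that $F_h$ is bounded in $L^2(O)$ and that

$$I_h(O)=h^{-1}\iint_{O\times O}\mathsf g_h(x-y)(F_h(x)-F_h(y))^2\,dx\,dy$$

is bounded. Then $(F_h)$ is precompact in $L^2(O)$. Along any convergent subsequence, the limit $F$ is in $H^1(O)$ and $\int_O|\mathsf DF|_m^2\le\liminf I_h(O)$.

Since $K_h\ge\mathsf g_h/m!$, we have $\langle F_h,L_hF_h\rangle\ge cI_h(X)$, which gives compactness. Applying the cited result on finitely many disjoint small cubes in $X^\circ$, and then exhausting $X^\circ$, gives

$$\liminf\langle F_h,L_hF_h\rangle\ge\int|\mathsf DF|_m^2\rho.$$

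Thus the forms $\Gamma$-converge on symmetric functions, and bounded sequences of bounded energy are precompact. Consequently, if $u_h\rightharpoonup u$ are symmetric, then the minimizers $(1+L_h)^{-1}u_h$ converge strongly to $R_mu$. This implies convergence in operator norm. On the orthogonal complement of the symmetric functions, $L_h$ is multiplication by a function that is at least $c/h$. Hence $(1+L_h)^{-1}\to R_m$ in norm on $L^2(\rho)$.

*Step 2: the limit $N\to\infty$.* For a density bounded above and below on a convex body, the empirical measure converges almost surely in the $\infty$-Wasserstein distance [8, Theorem 1.1]. For the split graph, apply this to each of the two families of clouds. As $\rho$ has no atoms, we can partition $X$ into $N'$ cells of equal mass, one per vertex, so that the largest distance from a point to the vertex of its cell tends to zero. This identifies vectors isometrically with step functions.

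For fixed $h$, the step kernel $N'W_{ii'}$ converges uniformly to $w_h$. The operator built from it in the same way as $L_h$ therefore converges to $L_h$ in norm. This operator acts as $L$ on step functions, and it is at least $c/h$ on their orthogonal complement. Extending $(I+L)^{-1}$ by zero, we conclude from Step 1 that $\operatorname{Lim}\|(I+L)^{-1}-R_m\|=0$. The same holds for the square roots.

Finally, the step function $\boldsymbol\Phi_l$ converges to $\Phi_l$ in $L^2(\rho)$, by approximation with continuous functions and the law of large numbers. Truncating the spectral expansion of $R_m^{1/2}$ proves the claim. $\square$

**Proposition 3** *In the setting of Section 3.2, if $m\ge2$ and $N\ge m^C(1+\mathsf H(m^{-C}))$, there is an estimator with risk at most $Cm^{-1/2}$ on $\mathfrak M(\mathcal V)$.*

*Proof* We may assume that $m$ exceeds a large constant.

*Step 1: a finite class.* Let $\mathcal F$ be the set of all functions (14), for all models in $\mathfrak M(\mathcal V)$ and all $f$ with $\|f\|_{H^2}\le C_1$. Here $C_1$ is a large constant, fixed in Step 3. On clouds in the ball, $F$ and $\mathsf DF$ are bounded by $m^C$. By (14) and (15), they depend in an $m^C$-Lipschitz way on the following ingredients:

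- the functions $f_\delta,g_\delta,\alpha,\partial\alpha$, $G$ and the derivative of $G$, which are bounded by $m^C$ and $m^C$-Lipschitz, on bounded sets of dimension at most $C$;
- the at most $C$ components of $t$, which belong to $\mathcal V$;
- the $\mathcal V$-valued maps $\kappa\mapsto\psi^a_\kappa$ and $\kappa\mapsto\partial_b\psi^a_\kappa$, which are $C$-Lipschitz in the $C^1$ norm and the uniform norm, respectively.

Discretize these ingredients on grids of $m^C$ points. For any fixed $C_2$, this shows that $\mathcal F$ has an $m^{-C_2}$-net $\mathcal F_0\subset\mathcal F$, in the uniform norm of $(F,\mathsf DF)$, with

$$\log|\mathcal F_0|\le m^C(1+\mathsf H(m^{-C})).$$

*Step 2: the estimator.* For a tuple $(F_1,\dots,F_j)$ in $\mathcal F_0$, put $\Gamma_a=(F_a,\mathsf DF_a)\in\mathcal G$. Let $\mathsf Q$ be the Gram matrix of the $\Gamma_a$, and let $\mathsf c_a=\|TF_a\|^2$. Divide each observed cloud into halves $x',x''$. Estimate $\mathsf Q$ by the sample average $\hat{\mathsf Q}$ over the first halves. Estimate $\mathsf c_a$ by the sample average $\hat{\mathsf c}_a$ of $F_a(x')F_a(x'')$.

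By Hoeffding's inequality and a union bound, with probability at least $1-1/m$ we have $\|\hat{\mathsf Q}-\mathsf Q\|\le1/m$ and $|\hat{\mathsf c}_a-\mathsf c_a|\le1/m$ for all tuples. We work on this event. Its complement contributes at most $1/m$ to the risk.

Among the tuples with $\hat{\mathsf Q}\preceq(1-1/m)I$, choose one that maximizes $\sum_{b\le j}\sum_{a\le b}\hat{\mathsf c}_a$. Return $\hat F=F_j/\sqrt{\hat{\mathsf c}_j}$, evaluated on the first half of a cloud, or zero if this is undefined.

*Step 3: a good candidate.* The elements $E_l=\sqrt{r_l}\,\hat f_l$ are orthonormal in $\mathbb H$. By (10), $\langle\Gamma_a,E_l\rangle=r_l^{-1/2}\langle TF_a,f_l\rangle$, and so

$$\mathsf c_a=\sum_lr_l\langle\Gamma_a,E_l\rangle^2.\tag{16}$$

Since $r_j\ge1/\Lambda$, Proposition 1 gives pairs $\Gamma_a=E_a+O(m^{-1/2})$ for $a\le j$. The $j\times j$ matrix $(\langle\Gamma_a,E_l\rangle)$ is $I+O(m^{-1/2})$. After multiplying the tuple by its inverse, each difference $\Gamma_a-E_a$ is still $O(m^{-1/2})$, and it is orthogonal to $E_1,\dots,E_j$. Then $\mathsf Q=I+O(1/m)$ and $\mathsf c_a\ge r_a$.

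Scale this tuple by $1-C/m$. By linearity, its members lie in $\mathcal F$ if $C_1$ is large. Passing to the net, with $C_2=2$, we obtain a tuple with $\mathsf Q\preceq(1-2/m)I$ and $\mathsf c_a\ge r_a-C/m$. This tuple satisfies the constraint in Step 2.

*Step 4: analysis of the maximizer.* By Step 3, the selected tuple has $\mathsf Q\preceq I$ and

$$\sum_{b\le j}d_b\le C/m,\qquad\text{where }d_b=\sum_{a\le b}(r_a-\mathsf c_a).$$

Put $\pi_l^b=\sum_{a\le b}\langle\Gamma_a,E_l\rangle^2$. Since $\mathsf Q\preceq I$, we have $\pi_l^b\le1$ and $\sum_l\pi_l^b\le b$. In particular $\sum_{l>b}\pi_l^b\le\sum_{l\le b}(1-\pi_l^b)$. By (16),

$$d_b\ge(r_b-r_{b+1})\sum_{l\le b}(1-\pi_l^b)\ge0.$$

The gap conditions at $b=j$ and $b=j-1$ give $\pi_j^j\ge1-C/m$ and $\pi_j^{j-1}\le C/m$. Therefore

$$\langle\Gamma_j,E_j\rangle^2=\pi_j^j-\pi_j^{j-1}\ge1-C/m.$$

As $\|\Gamma_j\|\le1$, it follows that $\|F_j\pm\sqrt{r_j}f_j\|\le Cm^{-1/2}$ for one of the signs. Then $\hat{\mathsf c}_j=r_j+O(m^{-1/2})$, and the claim follows. $\square$
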